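# The Worst-Case Price of Multisection in Interval Branch-and-Bound Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multisection step fixes $m$ bisection directions in advance, repetitions allowed, and cuts the current box into $s=2^m$ equal parts. For isotone inclusion functions we compare the smallest multisection tree that reaches a given accuracy with the smallest bisection tree for the same problem. We determine the supremum of the ratio of their numbers of leaves exactly, for every $m$ and every dimension $n$. For fixed $m$ it is asymptotic to $((s-1)/m)^n$, whereas multisplitting, which uses one direction per step, has the worst-case ratio $(s/2)^n$. Independently of the dimension, $k$ bisections can always be replaced by at most $k^{\log_2(1+\sqrt3)}$ double bisections, and this exponent is the best possible. For general $m$ the best exponent has order $m$, while multisplitting admits no polynomial bound.

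**Key words:** Branch-and-bound method; Global optimization; Interval arithmetic; Multisection; Lower bounds

## 1. Introduction

This paper asks how much an interval method can lose by making several bisections at once. We consider the problem

$$f^*=\min_{x\in X}f(x), \tag{1}$$

where $f$ is continuous and the search box is scaled to $X=[0,1]^n$. A box $Y\subseteq X$ has sides $Y_1,\dots,Y_n$, and its width $w(Y)$ is the length of its longest side. An inclusion function $F$ assigns to $Y$ an interval containing the range $f(Y)$, with lower endpoint $\mathrm{lb}F(Y)$. It is *isotone* if $Y\subseteq Z$ implies $F(Y)\subseteq F(Z)$, and *$\alpha$-convergent* if $w(F(Y))-w(f(Y))\le c\,w(Y)^\alpha$ for some constant $c$ (see [10]). For a vector $e$ of nonnegative integers, $|e|$ is the sum of its entries.

DEFINITION 1. To *subdivide $Y$ by $e$* is to cut each side $Y_i$ into $2^{e_i}$ equal parts, which gives $2^{|e|}$ boxes. If $|e|=m$, this operation is an *$m$-step*. It is a *multisplitting step* if only one entry of $e$ is nonzero.

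Thus a 1-step is a bisection, and 2-steps and 3-steps are double and triple bisections. Multisection goes back to Hansen [6], Ratz [11] and Berner [2]. Csallner, Csendes and Markót [4] describe its trade-off: it skips the evaluation of intermediate boxes, but it commits to cuts that may turn out to be useless. We measure this loss on individual problems, with the best choice of directions for each method.

### 1.1. SUBDIVISION TREES

A box is *dyadic* if it arises from $X$ by bisections. Its *depth vector* $d(Y)$ is defined by $w(Y_i)=2^{-d_i(Y)}$.

DEFINITION 2. A *problem* is a family $\mathcal D$ of dyadic boxes, called *settled*, that contains all dyadic boxes of sufficiently small width and all dyadic subboxes of its members. An *$m$-tree* is a finite tree with root $X$ in which the children of every inner node arise by an $m$-step. It *solves* $\mathcal D$ if all its leaves are settled.

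For an isotone, $\alpha$-convergent $F$ and a tolerance $\varepsilon>0$, the relevant family is

$$\mathcal D=\{Y \text{ dyadic}:\ \mathrm{lb}F(Y)\ge f^*-\varepsilon\}. \tag{2}$$

A branch-and-bound run, with or without the cut-off test, has raised its lower bound to $f^*-\varepsilon$ exactly when its tree solves (2). The Moore–Skelboe rule, which selects a box with the least lower bound, subdivides no settled box before that moment. Any other deletion test whose success is inherited by subboxes can be included by enlarging $\mathcal D$.

Let $k_m$ be the least number of steps of an $m$-tree solving $\mathcal D$, and let

$$N_m=(2^m-1)k_m+1$$

be its number of leaves. Let $N_m^{\rm sp}$ be the least number of leaves when only multisplitting steps are allowed. An $m$-step can be carried out by bisections, so

$$N_1\le N_m\le N_m^{\rm sp}.$$

A tree with $N$ leaves has between $N$ and $2N$ nodes. Hence these quantities also give the number of evaluations of $F$, one per node, within a factor of two. In particular, multisection never saves more than half of the evaluations of the best bisection tree.

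Our examples are built from bisection trees. For a 1-tree $T$, let $\mathcal D_T$ consist of the dyadic subboxes of its leaves. Every leaf of $T$ contains a leaf of any tree solving $\mathcal D_T$, so $T$ is a smallest 1-tree for this problem.

LEMMA 1. *For every 1-tree $T$ and every $\alpha>0$, the function $f\equiv0$ has an isotone, $\alpha$-convergent inclusion function for which (2) equals $\mathcal D_T$ for all small $\varepsilon>0$.*

*Proof.* Put $F(Y)=[0,0]$ if $Y$ lies in a leaf of $T$, and $F(Y)=[-w(Y)^\alpha,0]$ otherwise. This function is isotone and $\alpha$-convergent. If $T$ has height $h$, every dyadic box of width at most $2^{-h}$ lies in a leaf. So any $\varepsilon\le2^{-h\alpha}$ will do. □

Every point is a global minimizer here, so no test that preserves all global minimizers can delete a box.

REMARK. Natural interval extensions give the same examples. For a leaf $B=\prod_i[a_i,b_i]$ put $g_B(x)=\prod_i\max(0,x_i-a_i)\max(0,b_i-x_i)$. The expression $-\sum_{B\ne B'}g_Bg_{B'}$ vanishes identically. Its natural extension has a negative lower bound on a dyadic box exactly when that box meets the interiors of two leaves. Trees of bounded size involve only finitely many boxes. Hence, for given $m$ and small $\varepsilon$, the values $N_1$, $N_m$ and $N_m^{\rm sp}$ are those of $\mathcal D_T$.

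### 1.2. EARLIER COMPARISONS

Berner [2] found multisection usually superior to bisection in numerical tests. Further experiments are reported in [3, 8], and direction selection rules are studied in [5]. The closest theoretical result is the following.

THEOREM 1 ([4, Theorem 7]). *Let $F$ be $\alpha$-convergent with constant $c$. Suppose that, starting from the cube $X$, the oldest box is always cut across its longest side into $s$ equal parts and no box is deleted. Then in iteration $k$ the lower bound is within*

$$c\,w(X)^\alpha s^\alpha\,(k(s-1)+1)^{-\alpha/n}$$

*of $f^*$.*

For a given accuracy, this guarantee asks for $(s/2)^n$ times as many boxes as it does for bisection. That is a ratio of two upper bounds under one direction rule. It does not say how the methods compare on the same problem, or how much of the loss better directions could remove. Instance-dependent bounds are known in Lipschitz optimization [1], but they hold up to factors exponential in $n$, which is the scale at issue here. We know of no earlier determination of the worst-case relation between $N_m$ and $N_1$ in several dimensions.

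Some of our tools come from other fields. Rounding depths up to prescribed values is the controlled prefix expansion of Srinivasan and Varghese [13] for one-dimensional tries. Trees that cut several directions at a node are used in packet classification [12]. Averaging over offsets is the shifting technique of Hochbaum and Maass [7]. The lower bounds of Section 3 are in the spirit of the Prover–Delayer game of Pudlák and Impagliazzo [9].

### 1.3. THE PRESENT RESULTS

From now on $m\ge2$ and $s=2^m$. Section 2 treats a fixed dimension. The supremum of $N_m^{\rm sp}/N_1$ over all problems is $(s/2)^n$, so no direction rule for multisplitting improves the factor suggested by Theorem 1. With general $m$-steps the supremum drops to an explicit number $R(n,m)$, which is asymptotic to $((s-1)/m)^n$ for fixed $m$ (Theorems 2–4).

Section 3 lets the dimension vary. We show that $k_2\le k_1^{\log_2(1+\sqrt3)}$ and that the exponent cannot be lowered. For general $m$ the best exponent exceeds 1 and lies between $5m/21-1$ and $m/2+\log_2(3/2)$ (Theorems 5 and 6).

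## 2. Multisection and Multisplitting in a Fixed Dimension

For a residue $a$ modulo $m$, let

$$U_a=\{u\in\{0,\dots,m-1\}^n:\ |u|\equiv a \pmod m\}.$$

Each of these sets has $m^{n-1}$ elements. Define

$$R(n,m)=\max_a\ \frac1{m^{n-1}}\sum_{u\in U_a}2^{|u|}. \tag{3}$$

If $\omega^m=1$, then $\sum_{r<m}(2\omega)^r=(s-1)/(2\omega-1)$. Selecting the residue class by means of roots of unity therefore gives

$$R(n,m)=\Big(\frac{s-1}{m}\Big)^n\max_a\sum_{\omega^m=1}\frac{\omega^{-a}}{(2\omega-1)^n}. \tag{4}$$

The maximum in (4) is at least 1, which is the average over $a$. It tends to 1 as $n\to\infty$, because $|2\omega-1|>1$ for $\omega\ne1$. For double bisection, $R(n,2)=(3^n+1)/2^n$.

### 2.1. THE SHIFTED MULTISPLITTING ALGORITHM

Multisplitting rounds every depth up to a multiple of $m$, and an unfavourable problem makes all these roundings maximal. A random initial subdivision prevents this. Let $T$ be any 1-tree solving the problem.

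**Shifted Multisplitting Algorithm**

*Step 1.* Draw $b$ uniformly from $U_0$.

*Step 2.* Subdivide $X$ by $b$, using $|b|/m$ levels of $m$-steps.

*Step 3.* While some current box $Y$ lies in no leaf of $T$, find the smallest node $Z$ of $T$ containing $Y$. Cut $Y$ into $s$ equal parts in the direction in which $T$ bisects $Z$.

To treat $Y$, the algorithm consults only the nodes of $T$ that contain $Y$. It needs no knowledge of later bisections.

THEOREM 2. *The expected number of leaves produced by the shifted multisplitting algorithm is at most $R(n,m)$ times the number of leaves of $T$. In particular, $N_m\le R(n,m)N_1$ for every problem.*

*Proof.* If Step 3 cuts $Y$ in direction $i$, then $Y_i=Z_i$, since otherwise $Y$ would lie in a child of $Z$. So the depths stay bounded and the algorithm terminates.

Let $Y$ be a final box and $B$ the leaf of $T$ containing it. Then $d_i(Y)\equiv b_i\pmod m$, and we claim that

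$$d_i(B)\le d_i(Y)<d_i(B)+m. \tag{5}$$

The first inequality is clear. If Step 3 never cut direction $i$ on the way to $Y$, then $d_i(Y)=b_i<m$. Otherwise let $Z$ be the node of $T$ used for the last such cut. Then $d_i(Y)=d_i(Z)+m$. Also $d_i(B)>d_i(Z)$, because $B$ lies in a child of $Z$. This proves (5).

It follows that $d_i(Y)-d_i(B)$ equals $u_i=(b_i-d_i(B))\bmod m$. Hence $B$ contains exactly $2^{|u|}$ final boxes. The vector $u$ is uniform on $U_a$ with $a\equiv-|d(B)|$, so $\mathbb E\,2^{|u|}\le R(n,m)$. Summing over $B$ completes the proof. □

Only Step 2 cuts several directions at once. Without it, the factor from Theorem 1 is unavoidable.

THEOREM 3. *The maximum of $N_m^{\rm sp}/N_1$ over all problems in dimension $n$ is $(s/2)^n$. Moreover, there is a problem with $k_1=n$ and $N_m^{\rm sp}\ge(s/2)^n$.*

*Proof.* Taking $b=0$ in the preceding proof gives $N_m^{\rm sp}\le2^{(m-1)n}N_1$.

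If a leaf of a multisplitting tree lies in a cube of side $1/2$, all its depths are at least $m$. It takes at least $(s/2)^n$ such leaves to fill the cube. For the first assertion, use $\mathcal D_T$ where $T$ divides $X$ into $2^n$ such cubes. For the second, let $T$ bisect directions $1,\dots,n$ in turn, continuing only in the lower half each time. This tree has $n$ steps, and $[0,1/2]^n$ is one of its leaves. □

For $n=10$, the shift lowers the worst-case factor from $1024$ to about $58$ if $s=4$, and from $1\,048\,576$ to about $4800$ if $s=8$.

### 2.2. A MATCHING LOWER BOUND

A general $m$-tree has much more freedom than the shifted algorithm uses. At every step it can spend spare cuts on directions that will be needed later. We construct a problem on which this does not help. It contains thin slabs that form a negligible share of the leaves, but are duplicated by every premature cut.

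Fix $n$, $m$ and a residue $a$ attaining the maximum in (3). Let $q$ be a large integer. All $O$-terms refer to $q\to\infty$. Put

$$L_j=q^{2j},\qquad \Lambda=2^{mq}L_1\cdots L_{n-1},\qquad M_j=\frac{\Lambda}{q\,L_1\cdots L_{j-1}}\quad(j<n).$$

Write $P_t=[0,2^{-t}]$ and $Q_t=[2^{-t},2^{1-t}]$. Both intervals have depth $t$, and $t$ bisections divide $[0,1]$ into $Q_1,\dots,Q_t,P_t$. The 1-tree $T$ is built in $n$ stages.

*Stage $j<n$.* Every box $Q_{t_1}\times\dots\times Q_{t_{j-1}}\times[0,1]^{n-j+1}$ with $1\le t_i\le L_i$ is cut in direction $j$ into the parts over $Q_1,\dots,Q_{L_j},P_{L_j}$. The part over $P_{L_j}$ is bisected further in direction $j$, in any manner, into $M_j$ slabs. These slabs are leaves of $T$, called the *guards of stage $j$*.

*Stage $n$.* For each box $Q_{t_1}\times\dots\times Q_{t_{n-1}}\times[0,1]$, define $t_n$ by

$$L_n<t_n\le L_n+m,\qquad t_1+\dots+t_n\equiv-a\pmod m. \tag{6}$$

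Cut the box in direction $n$ into the parts over $Q_1,\dots,Q_{t_n},P_{t_n}$. Cut the last part in direction $n$ into $2^{mq}$ equal slabs, called *main leaves*.

There are $\Lambda$ main leaves, $\Lambda/q$ guards of each stage, and at most $(L_n+m)2^{-mq}\Lambda$ other leaves. Hence $\mathcal D_T$ has

$$N_1=(1+O(1/q))\,\Lambda. \tag{7}$$

Let $S$ be a smallest $m$-tree solving $\mathcal D_T$. By Theorem 2 it has $N_m=O(\Lambda)$ leaves.

Choose a main leaf uniformly at random, and a point $x$ uniformly in it. The pairs $(t_j,x_j)$ with $j<n$ are then independent, with $t_j$ uniform on $\{1,\dots,L_j\}$ and $x_j$ uniform on $Q_{t_j}$. We may assume that all coordinates of $x$ are irrational.

For $j<n$, the nodes of $S$ containing $(x_1,\dots,x_{j-1},0,\dots,0)$ form a path. It ends inside a guard of stage $j$, where $d_j\ge L_j$. Let $V_j$ be the last node of the path with $d_j\le L_j$. Then

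$$L_j-m<d_j(V_j)\le L_j. \tag{8}$$

Call the steps made at proper ancestors of $V_j$ the *$j$-early* steps. Let $\nu_j$ be the number of them that cut some direction other than $j$, and $\mu_j$ the number that cut some direction greater than $j$. All these objects depend only on $x_1,\dots,x_{j-1}$.

LEMMA 2. *For $j<n$ we have $\mathbb E\mu_j=O(q)$ and $\mathbb E\nu_j=O(L_j/q)$.*

*Proof.* Let $Y$ be a leaf of $S$ inside a guard of stage $j$, with $Y_i\subseteq Q_{\tau_i}$ for $i<j$. Put $\sigma(Y)=\sum_{i<j}(d_i(Y)-\tau_i)\ge0$. Say that $Y$ is *hit* if $x_i\in Y_i$ for all $i<j$. This has probability $2^{-\sigma(Y)}/(L_1\cdots L_{j-1})$, so

$$\mathbb E\sum_{Y\text{ hit}}2^{\sigma(Y)}\le\frac{N_m}{L_1\cdots L_{j-1}}=O(qM_j). \tag{9}$$

Consider a $j$-early step that cuts a direction greater than $j$. Its child on the path has a sibling with the same first $j$ sides. Choose one such sibling for each of these steps and add $V_j$. We obtain $\mu_j+1$ nodes with disjoint interiors. In each of them, side $i$ contains $x_i$ for $i<j$, and side $j$ contains $P_{L_j}$.

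Each of these nodes therefore shares, with each of the $M_j$ guards over $Q_{t_1}\times\dots\times Q_{t_{j-1}}$, a point with irrational coordinates beginning with $x_1,\dots,x_{j-1}$. The leaf of $S$ containing this point lies in both the node and the guard, and it is hit. Different pairs of a node and a guard give different leaves. The leaves inside $V_j$ satisfy $\sigma(Y)\ge\sigma_j$, where

$$\sigma_j=\max\Big\{0,\ \sum_{i<j}(d_i(V_j)-t_i)\Big\}.$$

So the sum in (9) is at least $M_j(\mu_j+2^{\sigma_j})$, and $\mathbb E(\mu_j+\sigma_j)=O(q)$.

At most $\sum_{i<j}d_i(V_j)$ of the $j$-early steps cut a direction less than $j$. Thus $\nu_j\le\mu_j+\sigma_j+L_1+\dots+L_{j-1}$, which gives the second bound. □

An optimal tree is thus forced to use multisplitting for nearly all $j$-early steps, and these steps are chosen independently of $t_j$.

THEOREM 4. *For all $n\ge1$ and $m\ge2$, the supremum of $N_m/N_1$ over all problems in dimension $n$ equals $R(n,m)$. For every $\alpha>0$, it is approached by problems of the form (2) with isotone, $\alpha$-convergent inclusion functions.*

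*Proof.* By Theorem 2, Lemma 1 and (7), it suffices to show that $N_m\ge(R(n,m)-O(1/q))\Lambda$ for the problem above.

Let $j<n$. A $j$-early step that cuts only direction $j$ raises $d_j$ from some $p$ to $p+m\le L_j$. Say that it *covers* the integers $p+1,\dots,p+m$. These blocks are disjoint. By (8), at most $m(\nu_j+1)$ elements of $\{1,\dots,L_j\}$ are left uncovered.

If $t_j$ is covered, put $u_j=p+m-t_j$ for its block. Otherwise draw $u_j$ from $\{0,\dots,m-1\}$ uniformly and independently of everything else. Conditionally on $x_1,\dots,x_{j-1}$ and $u_1,\dots,u_{j-1}$, the blocks are fixed and $t_j$ is uniform, so $u_j$ is uniform. Hence $u_1,\dots,u_{n-1}$ are independent and uniform. With $u_n=(a-u_1-\dots-u_{n-1})\bmod m$, the vector $u$ is uniform on $U_a$.

Let $G$ be the event that $t_j$ is covered for every $j<n$, and that $t_l>m\mu_j$ whenever $j<l\le n$. We have

$$\Pr(t_j\text{ uncovered})\le\frac{m(\mathbb E\nu_j+1)}{L_j},\qquad \Pr(t_l\le m\mu_j)\le\frac{m\,\mathbb E\mu_j}{L_l}.$$

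The second inequality follows from independence if $l<n$, and from (6) and Markov's inequality if $l=n$. Lemma 2 now gives $\Pr(G)=1-O(1/q)$.

Let $B$ be the chosen main leaf and $Y\subseteq B$ the leaf of $S$ containing $x$. Put $D=|d(Y)|-|d(B)|$. Suppose that $G$ occurs. For $j<n$, let $W$ be the node at which the step covering $t_j$ is made. Then $d_j(W)<t_j$, and $d_l(W)\le m\mu_j<t_l$ for $l>j$. For $l\ge j$ the side $W_l$ contains 0, so it contains $P_{t_l-1}$ and hence $x_l$. Thus $x\in W$, and $Y$ is a proper descendant of $W$. Consequently

$$d_j(Y)\ge t_j+u_j=d_j(B)+u_j\qquad(j<n),$$

and $D\ge u_1+\dots+u_{n-1}$. Moreover, $m$ divides $|d(Y)|$, while $|d(B)|\equiv-a$ by (6). So $D\equiv a\pmod m$, and therefore $D\ge|u|$ on $G$.

A given leaf of $S$ inside a main leaf contains $x$ with probability $2^{-D}/\Lambda$, where $D$ is the value for that leaf. The number of such leaves is thus $\Lambda\,\mathbb E\,2^D$, and

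$$\frac{N_m}{\Lambda}\ge\mathbb E\,2^D\ge\mathbb E\,2^{|u|}-2^{(m-1)n}(1-\Pr(G))=R(n,m)-O(1/q).\qquad\square$$

Even complete knowledge of $F$ and unlimited work on the choice of directions cannot improve the worst-case factor of the shifted multisplitting algorithm.

## 3. Bounds Independent of the Dimension

The factor $R(n,m)$ says little when a problem has many variables but a small bisection tree. By Theorem 3, multisplitting may then need exponentially many steps in terms of $k_1$. General multisection behaves differently.

DEFINITION 3. The exponent $\gamma_m$ is the infimum of all $\gamma$ for which there is a constant $C$ such that $k_m\le Ck_1^\gamma$ for all problems in all dimensions.

Fix a problem. For a dyadic box $Y$, let $\kappa(Y)$ be the least number of $m$-steps that divide $Y$ into settled boxes. Passing to a subbox can increase $\kappa$, since it changes the depths modulo $m$. On average over the pieces of a subdivision, however, there is no increase.

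LEMMA 3. *If $Y$ is subdivided by a vector $e$, the values of $\kappa$ on the pieces add up to at most $2^{|e|}\kappa(Y)$.*

*Proof.* We use induction on $\kappa(Y)$. If $Y$ is settled, so are the pieces. Otherwise let $e'$ be the vector of an optimal first step on $Y$. Its children $Z$ satisfy $\kappa(Y)=1+\sum_Z\kappa(Z)$.

Apply the step $e'$ to each of the $2^{|e|}$ pieces. The resulting boxes are exactly those obtained by subdividing every $Z$ by $e$. By induction, the total cost is at most $2^{|e|}+\sum_Z2^{|e|}\kappa(Z)=2^{|e|}\kappa(Y)$. □

Let $\kappa_r(Y)$ be the least sum of $\kappa$ over the pieces of a subdivision of $Y$ by a vector with $|e|=r$. Then

$$\kappa_0(Y)=\kappa(Y)\le1+\kappa_m(Y). \tag{10}$$

Suppose that a bisection divides $Z$ into $A$ and $B$, and let $0\le j<r$. Subdivide $Z$ by the sum of three vectors: that of the bisection, one attaining $\kappa_j(A)$, and one attaining $\kappa_{r-1-j}(B)$. Lemma 3 gives

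$$\kappa_r(Z)\le2^{r-1-j}\kappa_j(A)+2^j\kappa_{r-1-j}(B). \tag{11}$$

We apply (10) and (11) along a smallest solving 1-tree. For a node $Z$ of that tree, let $I(Z)$ be the number of inner nodes in the subtree rooted at $Z$.

### 3.1. DOUBLE BISECTION

For $m=2$, the induction rests on the fact that $\kappa_0$ and $\kappa_1$ cannot both be close to their upper bounds on the same box.

THEOREM 5. *Let $\gamma=\log_2(1+\sqrt3)=1.4499\ldots$ Every problem, in any dimension, satisfies $k_2\le k_1^\gamma$.*

*Proof.* We show by induction that every node $Z$ satisfies

$$\kappa_0(Z)\le I(Z)^\gamma,\qquad \kappa_1(Z)\le I(Z)^\gamma,\qquad \kappa_0(Z)+\kappa_1(Z)\le\sqrt3\,I(Z)^\gamma. \tag{12}$$

If $I(Z)\le1$, then $\kappa_0(Z)\le I(Z)$ and $\kappa_1(Z)=0$, so (12) holds. Otherwise let $A$ and $B$ be the children of $Z$, with $I(A)\ge I(B)$. Put

$$p=\frac{I(A)}{I(Z)-1}\in[\tfrac12,1],\qquad a=p^\gamma,\qquad b=(1-p)^\gamma,\qquad K=(I(Z)-1)^\gamma.$$

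Then $I(A)^\gamma=aK$, $I(B)^\gamma=bK$ and $1+K\le I(Z)^\gamma$. Every nonnegative combination of $a$ and $b$ is convex in $p$, so it is enough to bound it at the endpoints of an interval. From (10) and (11),

$$\kappa_1(Z)\le\kappa_0(A)+\kappa_0(B), \tag{13}$$

$$\kappa_0(Z)\le1+\kappa_1(A)+2\kappa_0(B), \tag{14}$$

$$\kappa_0(Z)\le1+2\kappa_0(A)+\kappa_1(B). \tag{15}$$

Inequality (13) gives $\kappa_1(Z)\le(a+b)K\le K$, which proves the second bound in (12).

Adding (13) and (14) gives $\kappa_0(Z)+\kappa_1(Z)\le1+(\sqrt3\,a+3b)K$. The coefficient of $K$ equals $\sqrt3$ at both $p=1/2$ and $p=1$. This proves the third bound.

For the first bound, note that $3+\sqrt3<4.8<3^\gamma$. If $p\ge2/3$, then (14) gives $\kappa_0(Z)\le1+(a+2b)K$. The coefficient of $K$ is $(3+\sqrt3)/3^\gamma<1$ at $p=2/3$, and it is 1 at $p=1$.

If $p\le2/3$, combine (14) and (15) with weights $2/3$ and $1/3$:

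$$\begin{aligned}\kappa_0(Z)&\le1+\tfrac23\big(\kappa_0(A)+\kappa_1(A)\big)+\tfrac13\big(\kappa_0(B)+\kappa_1(B)\big)+\kappa_0(B)\\ &\le1+\Big(\frac{2a}{\sqrt3}+\frac b{\sqrt3}+b\Big)K.\end{aligned}$$

Here the coefficient of $K$ is 1 at $p=1/2$, and again $(3+\sqrt3)/3^\gamma$ at $p=2/3$. In both cases $\kappa_0(Z)\le1+K$. This proves (12), and the theorem is its first inequality for $Z=X$. □

The exponent is attained when no two branches need the same direction.

LEMMA 4. *Let $T$ be a complete 1-tree of height $h$ in dimension $2^h-1$, whose inner nodes all use different directions. The problem $\mathcal D_T$ satisfies*

$$N_1=2^h,\qquad N_2\ge(1+\sqrt3)^h,\qquad N_m\ge2^{2mh/(m+1)}.$$

*Proof.* Identify each inner node of $T$ with its direction. A path from the root to a leaf of $T$ is *open* for a dyadic box $Y$ if that leaf and $Y$ have a common interior point. Let $\delta(Y)$ be the minimum, over open paths, of the number of inner nodes $v$ on the path with $d_v(Y)=0$. Then $\delta(X)=h$, and $\delta(Y)=0$ for settled $Y$. Suppose that for some $\lambda>1$ every $m$-step satisfies

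$$\sum_{Y'\text{ child of }Y}\lambda^{\delta(Y')}\ge\lambda^{\delta(Y)}. \tag{16}$$

Then every solving $m$-tree has at least $\lambda^h$ leaves.

Fix a step on $Y$. Call $v$ *new* if $d_v(Y)=0$ and the step cuts direction $v$. Call a new node *dependent* if one of its proper ancestors is new. There are at most $m-1$ dependent nodes. Each lies on an open path for at most half of the children $Y'$, since the side of $Y'$ in the direction of its new ancestor must lie in a prescribed half of $[0,1]$.

Let $z(Y')$ be the number of dependent nodes that lie on paths open for $Y'$. Such paths are also open for $Y$, and each contains at most $1+z(Y')$ new nodes. Hence

$$\delta(Y')\ge\delta(Y)-1-z(Y').$$

If $m=2$, then $z\le1$, and $z=0$ for at least two of the four children. So (16) holds if $2\lambda^{-1}+2\lambda^{-2}=1$, that is, for $\lambda=1+\sqrt3$. For any $m$, the mean of $1+z$ over the children is at most $(m+1)/2$. By convexity, (16) holds if $2^m\lambda^{-(m+1)/2}=1$. □

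### 3.2. MULTISECTION OF HIGHER ORDER

The exponent in Lemma 4 stays below 2. To force linear growth in $m$, we use the fact that the cuts within one direction must be made in order.

LEMMA 5. *Let $g=\lfloor m/7\rfloor$. For every $h\ge1$ there is a 1-tree $T$ such that $\mathcal D_T$ satisfies*

$$k_1=(g+7)(8^h-1)/7,\qquad N_m\ge2^{(m-2g-3)h}.$$

*Proof.* Take a complete 8-ary tree of height $h$, and give each inner vertex its own direction. Build $T$ recursively. The box belonging to an inner vertex $v$ is cut in direction $v$ into the parts over $Q_1,\dots,Q_g,P_g$. The first $g$ parts are leaves. The last is cut in direction $v$ into eight equal parts, which belong to the children of $v$. Each inner vertex costs $g+7$ bisections.

Let $S$ be a solving $m$-tree. We define a random descending path $Y^0=X,Y^1,\dots,Y^h$ in $S$, together with a path $v_0,\dots,v_h$ from the root of the 8-ary tree. Let $J_i\subseteq P_g$ be the interval of depth $g+3$ that leads from $v_i$ to $v_{i+1}$. We maintain two conditions.

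(i) For every $i<r$, the side of $Y^r$ in direction $v_i$ contains $J_i$ or is contained in it.

(ii) In the directions of the subtree rooted at $v_r$, all sides of $Y^r$ contain 0, and their depths add up to at most $g$.

Both hold for $r=0$. If they hold for some $r<h$, then $Y^r$ shares interior points with the boxes of all eight children of $v_r$. So it is not settled, and $S$ subdivides it by some vector $e$.

After this step, the depths in the directions of the eight child subtrees add up to at most $g+m\le8g+6$. Let $v_{r+1}$ be the first child whose subtree has total depth at most $g$. Choose $Y^{r+1}$ uniformly among the children of $Y^r$ that satisfy (i) and (ii) for $r+1$.

We count these children direction by direction. In the subtree of $v_{r+1}$ the choice is forced, and this accounts for at most $g$ of the $m$ cuts. In a direction $v_i$ with $i\le r$, the current side is nested with $J_i$; for $i=r$ this follows from (ii). The choices there are forced up to depth $g+3$ and free afterwards. All other directions are free. Hence there are at least $2^{m-g-c_r}$ admissible children, where $c_r$ is the increase in this step of $\sum_{i\le r}\min\{d_{v_i},g+3\}$.

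Along every path, $\sum_rc_r\le(g+3)h$. The node $Y^h$ determines all earlier choices, so each of its possible values has probability at most $2^{-(m-g)h+(g+3)h}$. Therefore $S$ has at least $2^{(m-2g-3)h}$ nodes at distance $h$ from the root, and at least that many leaves. □

THEOREM 6. *We have $\gamma_2=\log_2(1+\sqrt3)$. For every $m\ge2$,*

$$\max\Big\{\frac{2m}{m+1},\ \frac{5m}{21}-1\Big\}\le\gamma_m\le\frac m2+\log_2\frac32. \tag{17}$$

*For every $\alpha>0$, the lower bounds hold already for problems of the form (2) with isotone, $\alpha$-convergent inclusion functions.*

*Proof.* The value of $\gamma_2$ follows from Theorem 5 and Lemma 4. The lower bounds in (17) follow from Lemmas 4 and 5 as $h\to\infty$, since $(m-2g-3)/3\ge5m/21-1$. Lemma 1 gives the last assertion.

For the upper bound, let $\gamma=m/2+\log_2(3/2)$. We show by induction that $\kappa_r(Z)\le I(Z)^\gamma$ for $0\le r\le m$. This is clear if $I(Z)\le1$. Otherwise define $p,a,b,K$ as in the proof of Theorem 5, with the present $\gamma$. For $1\le r\le m$, inequality (11) gives

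$$\kappa_r(Z)\le K\min_{0\le j<r}\big(2^{r-1-j}a+2^jb\big). \tag{18}$$

The ratio of the two terms is $2^{r-1-2j}a/b$. It is at least 1 for $j=0$, and it is divided by 4 whenever $j$ increases by one.

If $a\le2^rb$, some $j<r$ makes this ratio lie in $[1/2,2]$. For any such $j$, the sum of the two terms is at most

$$\frac3{\sqrt2}\sqrt{2^{r-1}ab}\le\frac32\,2^{r/2}\,2^{-\gamma}\le1.$$

If $a>2^rb$, take $j=r-1$. The function $a+2^{r-1}b$ is convex in $p$. It is at most 1 at the point where $a=2^rb$, by the preceding estimate, and it equals 1 at $p=1$.

So the minimum in (18) is at most 1, and $\kappa_r(Z)\le K$ for $1\le r\le m$. Finally, (10) gives $\kappa_0(Z)\le1+K\le I(Z)^\gamma$. At the root this reads $k_m\le k_1^\gamma$. □

The dimension of the examples in this section grows with $k_1$. This is necessary, because Theorem 2 bounds $k_m$ linearly in $k_1$ in every fixed dimension.

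## 4. Summary and Conclusions

We compared the best multisection tree with the best bisection tree for the same problem. The comparison assumes an isotone inclusion function and steps that produce $s=2^m$ equal parts, with repeated directions allowed.

In dimension $n$, the factor $(s/2)^n$ implicit in the bound of Csallner, Csendes and Markót is the exact worst-case ratio for multisplitting. One random initial subdivision reduces it to $R(n,m)$, and no choice of multisection steps reduces it further. When the dimension is unrestricted, multisplitting can cost exponentially more than bisection, whereas general multisection costs at most polynomially more for fixed $m$. For double bisection the exact exponent is $\log_2(1+\sqrt3)$.

For $m\ge3$ we have only bounds on $\gamma_m$. For triple bisection they give $1.5\le\gamma_3<2.09$. The lower bounds come from constructed problems and are measured against optimal bisection directions, so they do not conflict with the gains that multisection shows in numerical tests.
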